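# Weisfeiler–Lehman Counts Across Events: The Temporal Patterns Visible to Continuous-Time Dynamic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time dynamic Graph Neural Networks (CGNNs) are bounded by a Weisfeiler–Lehman test that colors each current graph separately. No message travels along edges of two different times, so such networks appear blind to patterns that extend over time. We show that this is false when events occur one at a time, and we determine exactly which connected patterns with timed edges can be counted. A rooted pattern is countable if and only if it is a tree in which every subtree below the root either uses a single time or consists of two equal single-time halves joined by an edge of arbitrary time. If the endpoints of every edge event have different attributes, as in user–item data, a much larger class is countable. It is described by one forbidden configuration and contains the time-respecting walks of every length. We also obtain both classifications for graph-level counts. The positive results rest on a linear space of node functions that is preserved by the signless Laplacians of all current graphs. In particular, the test always determines temporal reachability, which fails as soon as two events may coincide.

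**Keywords:** Dynamic Graph Neural Network · Continuous-Time Dynamic Graphs · GNN Expressivity · Homomorphism Counts · Weisfeiler–Lehman Test

## 1 Introduction

The expressive power of a Graph Neural Network (GNN) can be measured by the patterns it is able to count. Message-passing GNNs match the 1-Weisfeiler–Lehman (1-WL) test [11, 17], and two graphs are 1-WL equivalent exactly if they have the same homomorphism counts from trees [4, 5]. The countable patterns are known for many other static architectures as well [18].

Beddar-Wiesing and Moallemy-Oureh [2], building on [1], introduced a continuous-time 1-WL test (1-CWL) and the matching networks (CGNNs). A CGNN applies a static GNN after each event and feeds the result into a node-wise recurrence. On snapshot sequences, Gao and Ribeiro [6] proved that this design is strictly weaker than passing messages across time. Further temporal architectures are compared in [7, 13, 15, 16]. More recently, temporal homomorphism counts were shown to characterize a notion of isomorphism [10], and motif features were placed in a temporal WL hierarchy [14]. Temporal walk counts are determined by 2-WL when each edge is labeled with its whole history [8, Lem. 4.3].

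However, these results do not say what 1-CWL gains from the defining property of its input: consecutive graphs differ by a single event. We therefore ask: *which patterns spread over several times can be counted from colors that were each computed at a single time?*

In this paper, we answer this question for all connected patterns, which are defined in Sec. 2. First, in Sec. 3, we show that single events allow information to be transported between times, and we prepare the tools for counterexamples. Second, in Sec. 4, we prove the classification (Thm. 2) for nodes and for graphs, with and without distinguishable event endpoints. Finally, we discuss consequences and limitations in Sec. 5. Our counterexamples adapt two known ideas: twisting a connection [3, 12], and the algebraic independence of homomorphism counts [9]. All required statements are proved here.

**Notation**

| Symbol | Meaning |
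|---|---|
| $g(t)$ | current graph at time $t\ge 0$ |
| $A_t,\ d_t$ | adjacency matrix and degree vector of $g(t)$ |
| $Q_t=\operatorname{diag}(d_t)+A_t$ | signless Laplacian of $g(t)$ |
| $e_v,\ \mathbf 1_S$ | indicator vectors of a node $v$ and a node set $S$ |
| $f\cdot f'$ | pointwise product of node functions |
| $B_c$ | subtree of a rooted tree $B$ formed by $c$ and its descendants, rooted at $c$ |

## 2 Foundations

This section recalls the graphs and the test of [2] and specifies what it means to count a pattern.

**Definition 1 (Continuous-Time Dynamic Graph).** A **continuous-time dynamic graph (CDG)** consists of a finite simple undirected attributed graph at time $t_0=0$ and one event at each of the times $0<t_1<\dots<t_T$. An event adds or deletes one node or one edge, or changes one attribute. Additions and deletions of edges are **edge events**. For real $t\ge0$, the current graph $g(t)$ results from all events up to and including time $t$.

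A CDG is **oriented** if the two endpoints of every edge event have different attributes at the time of that event. We write $\mathcal G$ for the class of all CDGs and $\mathcal G_{or}$ for the class of oriented ones.

Since an event affects only one item, nodes are isolated when they are added or deleted. We regard an absent node as an isolated node with attribute $\perp$, so that all current graphs share one node set $\mathcal V$.

**Definition 2 (1-CWL Test and Alignment).** The color $\chi_v^{(0)}(t)$ is the attribute of $v$ in $g(t)$. The color $\chi_v^{(k+1)}(t)$ consists of $\chi_v^{(k)}(t)$ and the multiset of pairs (attribute of $uv$, $\chi_u^{(k)}(t)$) over the neighbors $u$ of $v$ in $g(t)$. Two nodes are **CWL equivalent** if their colors agree for all $k$ and $t$.

Two CDGs with the same nodes and timestamps are **$L$-aligned** if $\chi_v^{(L)}(t)$ is the same in both for all $v$ and $t$. They are **aligned** if this holds for every $L$.

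Thus, two CDGs have the same multiset of color histories exactly if they become aligned after renaming nodes.

**Definition 3 (Timed Pattern).** A **pattern** is a finite connected simple graph $F$ with a time $\tau(pq)\in\mathbb R_{\ge0}$ on each edge $pq$. A **homomorphism** into a CDG $G$ is a map $h$ from the nodes of $F$ to $\mathcal V$ such that $h(p)h(q)$ is an edge of $g(\tau(pq))$ for every edge $pq$. Their number is $\hom(F,G)$.

If $F$ has a root, $\hom(F,G)\in\mathbb R^{\mathcal V}$ instead denotes the function whose value at $v$ counts the homomorphisms that send the root to $v$.

Trees are always understood as patterns, and their isomorphisms preserve times and roots. The **branches** of a tree $B$ with root $z$ are the subtrees $B_c$ at the children $c$ of $z$. A branch does not include the edge $zc$. We have
$$\hom(B,G)=\prod_{c}A_{\tau(zc)}\hom(B_c,G),\tag{1}$$
where the product is pointwise.

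**Definition 4 (Countable Pattern).** A rooted or unrooted pattern $F$ is **countable** on a class of CDGs if $\hom(F,G)=\hom(F,G')$ for all aligned $G,G'$ in the class.

This notion matches the CGNN architecture. The state of a node is a function of its color history, and the readout receives the states of all nodes. Hence no CGNN computes the count of a pattern that is not countable. Conversely, if the states encode the color histories injectively, then the count of a countable pattern is a function of the readout's input.

Exchanging the names of two CWL equivalent nodes gives an aligned CDG. A countable rooted pattern therefore has equal counts at any two such nodes.

## 3 Preliminaries

We first examine what a single event reveals. Let $U_t^k$ be the space of functions $\mathcal V\to\mathbb R$ that depend only on the color $\chi_v^{(k)}(t)$, and let
$$W^k=\sum_{t}U_t^k .$$
These spaces grow with $k$. Each $U_t^k$ is closed under pointwise products, while $W^k$ in general is not.

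Let $G,G'$ be $L$-aligned with $L\geq 1$, and mark the matrices of $G'$ by a prime. For $k\le L$, the spaces $U_t^k$ and $W^k$ are the same for both CDGs. Moreover, Def. 2 gives
$$A_sf=A_s'f\in U_s^{k+1},\qquad Q_sf=Q'_sf\in U_s^{k+1}\qquad\text{for } f\in U_s^k,\ k<L.\tag{2}$$

**Lemma 1 (Visibility of Events).** *$G$ and $G'$ have the same edge events at the same times. For each edge event $uv$, it holds that $e_u+e_v\in W^1$. If $G$ is oriented, then $e_u,e_v\in W^1$.*

*Proof.* The difference $d_{t_i}-d_{t_{i-1}}$ lies in $W^1$ and is the same for both CDGs. It equals $e_u+e_v$ if $uv$ is added at $t_i$, equals $-(e_u+e_v)$ if $uv$ is deleted, and vanishes for all other events. This proves the first two claims.

For the third, let $a$ be the indicator of the nodes that have the same attribute as $u$. An edge event changes no node attribute, so $a\in U^0_{t_{i-1}}\cap U^0_{t_i}$. Since $a(v)=0$, we obtain $\pm e_u=a\cdot d_{t_i}-a\cdot d_{t_{i-1}}\in W^1$. $\square$

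**Theorem 1 (Transport Across Time).** *Let $G,G'$ be $L$-aligned, $k<L$ and $f\in W^k$. For every time $t$, it holds:*

1. *$A_tf=A'_tf$.*
2. *$Q_tf=Q_t'f\in W^{k+1}$.*
3. *If $G$ is oriented, then $A_tf\in W^{k+1}$.*

*Proof.* By linearity, assume $f\in U_s^k$ for some $s$. Summing over the edge events $uv$ between $s$ and $t$, with the appropriate signs, gives
$$A_tf=A_sf+\sum_{uv}\pm\bigl(f(v)e_u+f(u)e_v\bigr),\tag{3}$$
$$Q_tf=Q_sf+\sum_{uv}\pm\bigl(f(u)+f(v)\bigr)(e_u+e_v).\tag{4}$$
The first terms are covered by (2). By Lem. 1, the sums are the same for $G$ and $G'$. The sum in (4) always lies in $W^1$, and the sum in (3) does so if $G$ is oriented. $\square$

**Corollary 1 (Temporal Reachability).** *Let $S$ be the set of nodes with a given attribute at a given time, and let $s_1\le\dots\le s_L$. Call a node reachable if one can get to it from $S$ by waiting or crossing one edge of $g(s_j)$ in step $j=1,\dots,L$. Then $L$-aligned CDGs have the same reachable nodes.*

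*Proof.* The reachable nodes form the support of $(I+Q_{s_L})\cdots(I+Q_{s_1})\mathbf 1_S$. Since $\mathbf 1_S\in W^0$, we can apply Thm. 1(2) $L$ times. $\square$

*Remark 1.* Two simultaneous events destroy this property. Take nodes $w,z,z',x,x'$, where only $w$ has a special attribute. Start with the single edge $wz$, delete it, and then add $zx$ and $z'x'$ at once. The nodes $x$ and $x'$ have equal colors at all times, but only $x$ is reachable from $w$.

*Remark 2.* Orientation is needed in Thm. 1(3). Take an unattributed CDG in which $x^+$ is adjacent to $a,a'$ and $x^-$ is adjacent to $b,b'$ at all times. The start graph also contains $ab$. This edge is deleted at time 1, and $ab'$ is added at time 2. Every current graph has an automorphism exchanging $x^+$ and $x^-$. Nevertheless, $A_0A_0d_2$ equals 5 at $x^+$ and 6 at $x^-$.

We now turn the second example into a general method. All CDGs constructed below have only edge events and no edge attributes. Nodes carry a common default attribute unless stated otherwise.

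A partition of the nodes of a graph is **equitable** if nodes in the same cell have the same attribute and the same number of neighbors in each cell. By induction on $k$, these attributes and numbers determine all colors $\chi^{(k)}$. In particular, nodes in one cell have equal colors.

**Definition 5 (Signed CDG and Balanced Tree).** A **signed CDG** is a CDG $K$ with disjoint sets $X^+,X^-$ of **ports** such that every current graph has an equitable partition with the following property: each cell either contains no port, or consists of ports of which exactly half lie in $X^+$. For a rooted tree $B$, put
$$n_K^\pm(B)=\sum_{w\in X^\pm}\hom(B,K)(w),\qquad \delta_K(B)=n_K^+(B)-n_K^-(B).$$
The tree $B$ is **balanced** on a class if $\delta_K(B)=0$ for every signed CDG $K$ in that class.

Our constructions use two operations. Let $\Theta$ be the finite set of times that occur in the patterns under consideration. An edge is **permanent** if it is present at all times.

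**Union.** When CDGs are combined on disjoint node sets, we move their events slightly earlier so that no two coincide. This can be done without changing the order of events within a part or the graphs at the times in $\Theta$. Unions and additional permanent edges preserve orientation.

**Replication.** Let $M$ be a node set such that all edges leaving $M$ are permanent. Replicating $M$ replaces it by $r\ge1$ disjoint copies, combined as in a union. Each copy of a node keeps its neighbors outside $M$. Several disjoint sets may be replicated in succession.

A homomorphism $h$ into the original CDG then has $r^m$ lifts, where $m$ is the total number of connected components of the preimages $h^{-1}(M)$. The exponent drops by one if the root is prescribed to go to a particular copy. Hence all counts are polynomials in $r$, and one nonzero coefficient guarantees a nonzero value for some $r$.

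Finally, a **reservoir** is an oriented CDG $Z$ with a distinguished node set $Y$. For a rooted tree $B$, we write $y_B=\sum_{w\in Y}\hom(B,Z)(w)$. The next lemma lets us treat these numbers as independent variables.

**Lemma 2 (Independence of Tree Counts).** *Let $B_1,\dots,B_m$ be pairwise non-isomorphic rooted trees. For every nonzero real polynomial $\Phi$, there is a reservoir with $\Phi(y_{B_1},\dots,y_{B_m})\neq0$.*

*Proof.* Fix $j$. Replace each node $p$ of $B_j$ by $n_p\ge1$ nodes with an attribute specific to $p$. Replace each edge of time $s$ by a complete bipartite graph that is present at $s$ and at no other time in $\Theta$, adding and deleting its edges one by one. Let $Y$ consist of the copies of the root. Then
$$y_{B_i}=\sum_h\prod_{q\in B_i}n_{h(q)},$$
where $h$ ranges over the homomorphisms $B_i\to B_j$ that preserve roots and times. The monomial $\prod_p n_p$ arises exactly from the bijective $h$, and a bijective homomorphism between trees is an isomorphism. So this monomial occurs in $y_{B_j}$ and in no other $y_{B_i}$.

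As $j$ was arbitrary, no nontrivial linear relation holds for all reservoirs. Hence the vectors $(y_{B_1},\dots,y_{B_m})$ span $\mathbb R^m$. They add under unions, so they include all positive integer combinations of some basis. A nonzero polynomial cannot vanish on all of these. $\square$

## 4 Counting Ability of CGNNs

The classification is stated in terms of the following shapes.

**Definition 6 (Admissible Trees).** Let $B$ be a rooted tree.

- $B$ is **synchronous** if all its edges have the same time. This includes the single node.
- $B$ is a **mirror** if it arises from two copies of one synchronous rooted tree, its **half**, by joining their roots with an edge of arbitrary time. One of these two roots is the root of $B$.
- A node of $B$, possibly the root, is an **asynchronous fork** if it has distinct children $c,c'$ such that some edge of $B_c$ and some edge of $B_{c'}$ have different times.

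We call $B$ **admissible for $\mathcal G$** if it is synchronous or a mirror. We call it **admissible for $\mathcal G_{or}$** if it has no asynchronous fork.

**Proposition 1 (Counting Admissible Branches).** *Fix one of the two classes. Let $F$ be a rooted tree of height at most $L$ whose branches are admissible. Then $\hom(F,G)=\hom(F,G')$ for all $L$-aligned $G,G'$ in the class.*

*Proof.* By (1) and Thm. 1(1), it suffices to show that
$$\hom(B,G)=\hom(B,G')\in W^k$$
for every admissible $B$ of height $k<L$.

If $B$ is synchronous with time $s$, then (1) and (2) inductively give $\hom(B,G)=\hom(B,G')\in U_s^k$.

If $B$ is a mirror, let $f\in U_s^{k-1}$ be the count of its half and $t$ the time of the joining edge. By (3),
$$\hom(B,G)=f\cdot A_tf=f\cdot A_sf+\sum_{uv}\pm f(u)f(v)(e_u+e_v).$$
By (2) and Lem. 1, this function lies in $W^k$ and is the same for $G'$.

Now let the CDGs be oriented and let $B$ have no asynchronous fork. We use induction on $k$, where $k=0$ is clear. The branch counts $f_c$ agree for $G$ and $G'$ and lie in $W^{k-1}$. Hence the counts of $B$ agree by (1) and Thm. 1(1).

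It remains to show that $\hom(B,G)\in W^k$. If at least two branches contain edges, then all edges within branches have one time $s$, and all $f_c$ lie in $U_s^{k-1}$. Otherwise, at most one $f_c$ differs from the constant 1, and we split it into summands from the spaces $U_s^{k-1}$. In both cases, it suffices to treat a product $\prod_cA_{\tau(zc)}f_c$ with all $f_c$ in a single $U_s^{k-1}$. By (3), this product differs from $\prod_cA_sf_c\in U_s^k$ only at endpoints of edge events. By Lem. 1, the difference lies in $W^1\subseteq W^k$. $\square$

For the converse, we first reduce countability to balance. Lemmas 3, 4 and 5 hold for each of the two classes.

**Lemma 3 (Unbalanced Branches).** *Suppose that a rooted tree $F$ has an unbalanced branch. Then $F$ is unbalanced, and some CDG in the class has two CWL equivalent nodes at which the counts of $F$ differ.*

*Proof.* Choose a signed CDG $K$ such that $\delta_K$ is nonzero on some branch. Add a reservoir $(Z,Y)$ and two nodes $x^+,x^-$. Join $x^\pm$ permanently to $X^\pm\cup Y$, and replicate $\{x^+,x^-\}$.

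At each time, take the cells of $K$, the singletons of $Z$, and one cell consisting of the $2r$ new nodes. This partition is equitable: every port has $r$ new neighbors, and every new node is adjacent to $Y$ and to half of each port cell. Thus the new nodes are CWL equivalent. With the new nodes as its ports, the result is also a signed CDG $K^*$.

Let $D(r)$ be the count of $F$ at a copy of $x^+$ minus its count at a copy of $x^-$. The constant term of $D$ comes from the maps that send only the root to a new node. It equals
$$\prod_c\bigl(y_{F_c}+n_K^+(F_c)\bigr)-\prod_c\bigl(y_{F_c}+n_K^-(F_c)\bigr).$$
By unique factorization, this is a nonzero polynomial in the variables $y$, one for each isomorphism type of branch. By Lem. 2, we can choose the reservoir and then $r$ so that $D(r)\ne0$. Finally, $\delta_{K^*}(F)=rD(r)\neq0$. $\square$

Consequently, a tree $B$ is unbalanced whenever any of its subtrees $B_c$ is. We call this property **heredity**.

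For an unrooted tree, the **sides** of an edge are the two components left by deleting it, rooted at its endpoints.

**Lemma 4 (Unbalanced Sides).** *An unrooted tree $F$ that has an edge with two unbalanced sides is not countable.*

*Proof.* By heredity, the edges with two unbalanced sides form a subtree $S$ of $F$. Each leaf $p$ of $S$ lies on one edge of $S$, and we call the side of that edge containing $p$ an **end**.

Fix a longest path of $S$. Let $\ell\ge1$ be its length and $B,B'$ the ends at its two leaves. There is a signed CDG $K$ with $\delta_K(B)\delta_K(B')\neq0$. Indeed, given a witness for $B$ and one for $B'$, one of them or their union works.

**Construction.** Form layers $0,\dots,\ell$. Layers $0$ and $\ell$ are copies of $K$. Each inner layer consists of two non-adjacent ports of opposite sign, both permanently joined to the set $Y$ of a reservoir.

For $j=1,\dots,\ell$, link $j$ is a set of permanent edges between layers $j-1$ and $j$. In $G$, every link joins all pairs of ports of equal sign. In $G'$, link 1 instead joins all pairs of opposite sign. Finally, replicate every layer.

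At each time, take the cells of the individual copies of the layers and the singletons of the reservoir. In both CDGs, every port is adjacent to exactly half of each port cell in a neighboring layer. So the partition is equitable in both, with the same numbers, and $G,G'$ are aligned.

**Lowest-order term.** Consider the CDGs before replication. After removing link $j$, they become isomorphic by exchanging the two ports in each of the layers $1,\dots,j-1$. This isomorphism preserves all layers. Grouping homomorphisms by their first unused link, we see that those which miss a link cancel in $\hom(F,G)-\hom(F,G')$.

Every other homomorphism meets all layers and has at least $r^{\ell+1}$ lifts. The exponent is $\ell+1$ exactly if every layer has a connected preimage. In that case, each inner layer $j$ receives a single node $p_j$, and these nodes extend to a path $p_0,\dots,p_\ell$ of $F$ that crosses the links. The side $F_{p_0}$ of $p_0p_1$ containing $p_0$ is mapped into layer 0. Likewise, the side $F_{p_\ell}$ of $p_{\ell-1}p_\ell$ containing $p_\ell$ is mapped into layer $\ell$.

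The remaining nodes form **hanging trees**, each rooted at a neighbor of an inner $p_j$. They are mapped into the reservoir with their roots in $Y$. The images of $p_0$ and $p_\ell$ have equal signs in $G$ and opposite signs in $G'$, and they determine the images of the inner $p_j$. Therefore, the coefficient of $r^{\ell+1}$ in $\hom(F,G)-\hom(F,G')$ is
$$\sum_{(p_0,\dots,p_\ell)}\delta_K(F_{p_0})\,\delta_K(F_{p_\ell})\prod_{H\text{ hanging}}y_H.\tag{5}$$

**Non-cancellation.** By heredity, a path with a nonzero term in (5) lies in $S$. It is then a longest path of $S$, so $F_{p_0}$ and $F_{p_\ell}$ are ends.

Let $q$ be a node of a hanging tree $H$, and consider the edge from $q$ towards the path. One side of this edge is $H_q$. The other side is unbalanced by heredity, because it contains $F_{p_0}$. So the edge belongs to $S$ exactly if $H_q$ is unbalanced. Hence the remaining ends are precisely the unbalanced subtrees $H_q$ all of whose branches are balanced.

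It follows that the monomial $\prod y_H$ determines the multiset of isomorphism types of the remaining ends. Since the multiset of all ends is fixed, the monomial also determines the unordered pair $\{F_{p_0},F_{p_\ell}\}$ up to isomorphism. The monomial of our fixed path thus has a coefficient that is a positive multiple of $\delta_K(B)\delta_K(B')$. By Lem. 2, the sum (5) is nonzero for some reservoir. $\square$

It remains to show that balanced trees are admissible.

**Lemma 5 (Forks).** *A balanced tree has no asynchronous fork.*

*Proof.* By heredity, it suffices to show that $B$ is unbalanced if its root is an asynchronous fork. Let two distinct branches contain edges of times $s$ and $t\neq s$, respectively.

For $i,j\in\{+,-\}$, take permanent edges $a_ia_i'$ and $b_jb_j'$, and a port $x_{ij}$ of sign $ij$ that is permanently joined to $a_i$ and $b_j$. Add two further permanent edges on four new nodes. At time $s$, and at no other time in $\Theta$, two temporary edges join the first of them to $a_+a_+'$, forming a 4-cycle. At time $t$, the second is joined to $b_+b_+'$ in the same way. The temporary edges of the earlier cycle are deleted before those of the later one are added. Replicate the set of ports.

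The union of all current graphs is bipartite. Using its two color classes as attributes makes the CDG oriented. At every time, the $a$-part or the $b$-part has no temporary edge. Exchanging $+$ and $-$ in that part, and in the corresponding index of the ports, is an automorphism that reverses all signs. Its orbits show that we have a signed CDG $K$.

Let $\alpha_c$ and $\beta_c$ count the homomorphisms of $B_c$ that avoid the ports and send the root to $a_+$ and $b_+$, respectively. The corresponding counts for $a_-$ and $b_-$ equal 1. Summing over the four ports with their signs, the coefficient of $r$ in $\delta_K(B)$ is
$$\sum_{C}\Bigl(\prod_{c\in C}\alpha_c-1\Bigr)\Bigl(\prod_{c\notin C}\beta_c-1\Bigr),$$
where $C$ ranges over the sets of children of the root.

All $\alpha_c,\beta_c$ are at least 1, so no term is negative. If $B_c$ contains an edge of time $s$, then $\alpha_c\geq2$: we can map the part above that edge onto $a_+a_+'$ and the part below it onto the opposite edge of the 4-cycle. Likewise, $\beta_c\ge2$ if $B_c$ contains an edge of time $t$. Hence some term is positive. $\square$

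**Lemma 6 (Mirrors).** *A tree that is balanced on $\mathcal G$ is synchronous or a mirror.*

*Proof.* We use induction on the size of the balanced tree $B$, the single node being clear. By Lem. 3 and induction, every branch is synchronous or a mirror. By Lem. 5, $B$ has no asynchronous fork.

**A polynomial identity.** Fix a time $s\in\Theta$, and take ports $a,a'\in X^+$ and $b,b'\in X^-$. Among them, the only edge at time $s$ is $ab$, and the only edge at the other times in $\Theta$ is $ab'$. Each change passes through the edgeless graph. Join all four ports permanently to the set $Y$ of a reservoir, and replicate the set of ports.

This is a signed CDG. In each copy, we use the cells $\{a,b'\},\{a',b\}$ while $ab'$ is present and $\{a,b\},\{a',b'\}$ otherwise.

The coefficient of $r$ in $\delta(B)$ comes from the maps for which the preimage of the ports is connected. It equals $\hat h_B(a)+\hat h_B(a')-\hat h_B(b)-\hat h_B(b')$, where
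$$\hat h_H(w)=\prod_{c}\Bigl(y_{H_c}+\sum_{w'}\hat h_{H_c}(w')\Bigr).$$
Here, $c$ ranges over the children of the root of $H$, and $w'$ over the ports adjacent to $w$ at the time of the edge to $c$. Since $B$ is balanced, Lem. 2 shows that this coefficient is the zero polynomial in the variables $y$.

Put $h_H=\hat h_H/y_H$ and $\xi_H=\bigl(\prod_cy_{H_c}\bigr)/y_H$. Then
$$h_H(w)=\xi_H\prod_c\Bigl(1+\sum_{w'}h_{H_c}(w')\Bigr).$$
By choosing the $y_H$ in order of size, the $\xi_H$ can be given arbitrary positive values. So they are again independent variables.

Let $C_0$ be the set of children joined to the root of $B$ at time $s$, and let $C_1$ be the set of the other children. We abbreviate the index $B_c$ by $c$. Dividing the vanishing coefficient by $\prod_cy_c$ gives the identity
$$\prod_{C_0}\bigl(1+h_c(b)\bigr)\prod_{C_1}\bigl(1+h_c(b')\bigr)+1=\prod_{C_0}\bigl(1+h_c(a)\bigr)+\prod_{C_1}\bigl(1+h_c(a)\bigr).\tag{6}$$

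For a rooted forest $\mathcal F$, define recursively $P(\mathcal F)=\prod_{H\in\mathcal F}(1+\xi_HP_H)$, where $P_H$ is the value of $P$ on the branches of $H$. If all edges of $H$ have time $s$, induction gives
$$h_H(a)=h_H(b)=\xi_HP_H,\qquad h_H(b')=\xi_H.\tag{7}$$

The polynomial $P(\mathcal F)$ has a unique monomial of highest degree. It contains, for each node of $\mathcal F$, the variable of the subtree at that node. This monomial determines $\mathcal F$: a largest subtree occurring in it is a component, whose contribution we can remove before repeating the argument.

**Case 1: all branches are synchronous.** As there is no asynchronous fork, all edges within branches have the same time, which we choose as $s$. If there are no such edges, let $s$ be the time of any edge of $B$.

If $C_1=\emptyset$, then $B$ is synchronous. So let $m=|C_1|\ge1$. Let $\mathcal F_0$ consist of the trees $B_c$ with $c\in C_0$, and let $\mathcal F_1$ consist of all branches of the trees $B_c$ with $c\in C_1$. By the choice of $s$, these forests are not both empty. Using (7), identity (6) becomes
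$$P(\mathcal F_0)\Bigl(\prod_{C_1}(1+\xi_c)-1\Bigr)=\prod_{C_1}(1+\xi_cP_c)-1.$$

Comparing the monomials of highest degree yields $\mathcal F_0\cong\mathcal F_1$. Hence $P(\mathcal F_0)=\prod_{C_1}P_c$, and both forests are nonempty. Now set all variables to 1. Then every $P_c\ge1$, at least one $P_c$ with $c\in C_1$ exceeds 1, and
$$(2^m-1)\prod_{c\in C_1}P_c=\sum_{\emptyset\neq C\subseteq C_1}\ \prod_{c\in C}P_c.$$
For $m\ge2$, the right side is strictly smaller than the left. Thus $m=1$, and $\mathcal F_0\cong\mathcal F_1$ says that $B$ is a mirror.

**Case 2: some branch $B_c$ is a mirror that is not synchronous.** Its half $H$ has at least one edge, whose time we choose as $s$. The joining edge has a different time. As there is no asynchronous fork, all other branches are single nodes. Let $m_0$ of them belong to $C_0$ and $m_1$ to $C_1$, and put $\lambda=1+\xi_\bullet$, where $\bullet$ is the single node. By (7),
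$$h_c(a)=\xi_cP_H(1+\xi_H),\qquad h_c(b)=\xi_cP_H,\qquad h_c(b')=\xi_c(1+\xi_HP_H).$$
The variables $\xi_c,\xi_H,\xi_\bullet$ are distinct, and the first two do not occur in $P_H$. We compare the coefficients of $\xi_c$ in (6).

- If $c\in C_0$, we obtain $\lambda^{m_1}=1+\xi_H$. This is impossible because $\xi_H$ does not occur in $\lambda$.
- If $c\in C_1$, we obtain $\lambda^{m_0}(1+\xi_HP_H)=P_H(1+\xi_H)$. Comparing coefficients with respect to $\xi_H$ gives $P_H=\lambda^{m_0}=1$. This is impossible because $H$ has an edge.

So Case 2 does not occur. $\square$

Together, these results give the full classification.

**Theorem 2 (Counting Theorem for CGNNs).** *On each of the classes $\mathcal G$ and $\mathcal G_{or}$, it holds:*

1. *A rooted pattern is countable if and only if it is a tree whose branches are all admissible.*
2. *An unrooted pattern is countable if and only if it is a tree that can be rooted so that all branches are admissible.*

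*In the positive cases, $L$ rounds of 1-CWL suffice, where $L$ is the height of the rooted tree. Every rooted pattern that is not countable has different counts at two CWL equivalent nodes of a single CDG in the class.*

*Proof.* $\Leftarrow$: This is Prop. 1, including the bound on the number of rounds. For an unrooted pattern, we sum the rooted counts over all nodes.

$\Rightarrow$: First, suppose that $F$ has an edge $e$ on a cycle. We use unattributed CDGs without events, which belong to both classes. Let $G$ consist of two copies of the graph underlying $F$. Obtain $G'$ by crossing the two copies of $e$, so that they join the two copies of $F$. The pairs of copies of a node form an equitable partition with the same numbers in both, so $G$ and $G'$ are aligned.

Every homomorphism into $G$ or $G'$ projects to an endomorphism of the graph underlying $F$. Once the copy for one node is chosen, an endomorphism has exactly one lift to $G$ and at most one to $G'$. The identity has no lift to $G'$, because traversing the cycle changes the copy. So the unrooted counts differ, and so do the rooted counts at a copy of the root. The disjoint union of $G$ and $G'$ gives an example within a single CDG.

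Now let $F$ be a tree. By Lem. 5 and Lem. 6, every branch that is not admissible is unbalanced. Hence Lem. 3 proves the rooted statements.

If $F$ is unrooted and countable, then by Lem. 4 we can direct every edge towards a balanced side. A finite directed tree has a node without incoming edges. With this node as the root, all branches are balanced and therefore admissible. $\square$

**Corollary 2 (Time-Respecting Walks).** *Fix times $s_1<\dots<s_k$, and consider the walks whose $j$-th edge is present at time $s_j$. On $\mathcal G$, their number per start node is countable if and only if $k\le2$, and their total number is countable if and only if $k\le4$. On $\mathcal G_{or}$, both are countable for every $k$.*

*Proof.* The pattern is a path with $k$ edges of distinct times. A subtree of it is admissible for $\mathcal G$ exactly if it has at most one edge. A path rooted at an endpoint has no fork. Apply Thm. 2. $\square$

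Finally, the missing tree patterns can be recovered with a single static pass.

**Proposition 2 (Counting All Trees).** *Let $G,G'$ have the same nodes and timestamps. Give every node its degree history $(d_{t_i}(v))_i$ as its initial color, and run $L$ rounds of static 1-WL on the current graph at one fixed time $s$. If every node receives the same color in $G$ and $G'$, then $\hom(F,G)=\hom(F,G')$ for all rooted trees $F$ of height at most $L$.*

*Proof.* Let $\hat U^k$ be the space of functions of the new colors after $k$ rounds. It is closed under pointwise products. As in Lem. 1, both CDGs have the same edge events, and $b=e_u+e_v\in\hat U^0$ for each of them. For $f\in\hat U^k$ with $k<L$, the summands in (3) satisfy
$$f(v)e_u+f(u)e_v=\bigl(f(u)+f(v)\bigr)b-f\cdot b\in\hat U^k.$$
Thus $A_tf=A'_tf\in\hat U^{k+1}$ for every $t$, and the claim follows from (1) by induction. $\square$

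## 5 Discussion and Conclusion

We determined which timed patterns the continuous-time 1-WL test can count, at the level of nodes and of graphs. Although the test refines each current graph separately, single events make its colors informative across time. In general, the edges at the root and the joining edges of mirrors may have arbitrary times. For oriented events, the only obstructions are cycles and asynchronous forks below the root.

The proofs suggest several design choices. Batching events can lose temporal reachability, already with batches of size two. Node types that separate the endpoints of events make walks of every length countable. A countable pattern of height $L$ needs only $L$ refinement rounds, regardless of the number of nodes or events. Finally, one static GNN placed after the recurrence has enough information to count all trees. This is a time-then-graph architecture in the sense of [6], but for these counts it needs only degree histories and a single current graph.

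Our analysis concerns the information available to a readout that sees all node states. It gives no bounds on network size or on learning. The counterexamples also use continuous time, in that several events may occur between two times of a pattern. If those times are required to be consecutive timestamps, more patterns may be countable.

Future work may extend the classification to linear combinations of patterns, where new effects appear. For $s\neq t$ and any time $t'$, Thm. 1 shows that
$$A_{t'}Q_sd_t=A_{t'}(d_s\cdot d_t)+A_{t'}A_sd_t$$
is determined by 1-CWL on $\mathcal G$, although by Thm. 2 neither summand is.
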